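# An elementary stability proof for MPC without terminal conditions for a dynamic non-holonomic robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a differential-drive robot with bounded turning rate and acceleration that must stay on one side of a wall. Rußwurm, Esterhuizen, Worthmann and Streif (2021) showed that Model Predictive Control (MPC) without terminal conditions stabilizes its origin on any compact, convex subset of the viability kernel, given a tailored stage cost and a long enough horizon. We give a short, self-contained proof, valid for every bounded subset of the kernel. A comparison of speeds replaces the theory of barriers, and one parking maneuver replaces the homogeneous approximation. As in the original result, optimal controls are assumed to exist, which is automatic when the cost is convex in the input.

## 1. Introduction

A differential-drive robot cannot move sideways, and its linearization at rest is not stabilizable. This affects the design of MPC: without terminal conditions, quadratic stage costs can fail for every prediction horizon (Müller and Worthmann, 2017). The remedy is to choose a stage cost that bounds the value function up to a constant factor, a property called *cost controllability*. For the kinematic robot, Worthmann et al. (2015, 2016) verified this property with explicit maneuvers, treating states near and far from the origin separately.

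Rußwurm et al. (2021) added inertia and a wall, so that the robot can no longer stay feasible by halting at once. Their main result is that MPC still stabilizes the origin on compact, convex subsets of the viability kernel. The proof has three parts. The minimum principle for barriers of De Doná and Lévine (2013) describes the boundary of the kernel and leads to a switching law that stops the robot. A theorem of Coron et al. (2020), based on homogeneous control Lyapunov functions, gives cost controllability near the origin. A separate maneuver for distant states then allows the globalization result of Esterhuizen et al. (2021) to be applied. More recently, Krendelsberger et al. (2026) streamlined the design of stage costs for a wide class of dynamic non-holonomic systems. Their stability result is local, has no state constraints, and also relies on Coron et al. (2020).

The proof below invokes none of these results. It rests on two observations.

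- Any control that avoids the wall can be turned into one that stops the robot: brake fully, and copy the steering until the robot no longer moves towards the wall. The kernel need not be computed.
- A stopped robot can be parked via one waypoint whose offset is proportional to the size of the initial state. This gives cost controllability near and far from the origin at once.

The step from cost controllability to stability uses known ideas, and we prove it in full. These are cutting the optimal trajectory at a cheap state (Grimm et al., 2005), the decay of its tail cost (Reble and Allgöwer, 2012), and the restriction to a sublevel set of the value function (Boccia et al., 2014; Esterhuizen et al., 2021).

Section 2 recalls the model, and Section 3 shows how to stop the robot. Section 4 states and proves the stability theorem. Section 5 concludes.

## 2. Recap on the Vehicle Model

The robot has position $(x_1,x_2)$, heading $x_3$ and signed speed $x_4$, and obeys

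$$
\dot x_1=x_4\cos x_3,\qquad \dot x_2=x_4\sin x_3,\qquad \dot x_3=u_1,\qquad \dot x_4=u_2. \tag{1}
$$

Controls are measurable functions with values in $\mathbb U=[\underline u_1,\overline u_1]\times[\underline u_2,\overline u_2]$, where $\underline u_i<0<\overline u_i$. For a given initial state, a control is *admissible* on a time interval if its trajectory satisfies

$$
x_1(t)\le 1 \tag{2}
$$

on that interval.

**Definition 1.** The *viability kernel* $\mathcal A$ consists of the initial states that have an admissible control on $[0,\infty)$.

The heading may be taken in $\mathbb R$ or on the circle. In the latter case, $|x_3|$ refers to the representative in $[-\pi,\pi]$, and all proofs are the same. We write $\|\cdot\|$ for the maximum norm and set

$$
m:=\min\{1,|\underline u_1|,\overline u_1,|\underline u_2|,\overline u_2\},\qquad
M:=\max\{1,|\underline u_1|,\overline u_1,|\underline u_2|,\overline u_2\}.
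$$

## 3. Stopping on the Viability Kernel

The following is all that we need to know about $\mathcal A$.

**Proposition 1.** *Every $x^0\in\mathcal A$ can be steered admissibly to a state with zero speed in time at most $|x_4^0|/m$.*

*Proof.* We may assume $x_4^0\ge0$, because the substitution $(x_3,x_4,u_2)\mapsto(x_3+\pi,-x_4,-u_2)$ preserves (1), (2) and $m$.

Let $u$ be admissible on $[0,\infty)$, with trajectory $x$, and put $t_0:=x_4^0/|\underline u_2|$. Let $\sigma$ be the first time in $[0,t_0]$ at which $\cos x_3\le0$, or $\sigma:=t_0$ if there is none. Apply the input $(u_1(t),\underline u_2)$ before $\sigma$ and $(0,\underline u_2)$ afterwards, and call the resulting trajectory $y$.

Then $0\le y_4\le x_4$ on $[0,t_0]$ and $y_4(t_0)=0$. On $(0,\sigma)$ we have $\cos y_3=\cos x_3>0$, so $\dot y_1\le\dot x_1$. On $(\sigma,t_0)$ we have $\cos y_3\le0$, so $\dot y_1\le0$. Hence $y_1\le1$ on $[0,t_0]$. ∎

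**Remark 1** (not used below). For symmetric steering bounds $\overline u_1=-\underline u_1=\omega$, a similar comparison gives the kernel itself. A state with $x_4^0\ge0$ lies in $\mathcal A$ if and only if

$$
x_1^0+\int_0^{t_*}(x_4^0+\underline u_2t)\cos(|x_3^0|+\omega t)\,\mathrm dt\le1,
$$

where $t_*\ge0$ is the first time at which one of the two factors is nonpositive. Indeed, on $(0,t_*)$ these factors are positive lower bounds for $x_4$ and $\cos x_3$ under any control. Braking and turning away at full rate attains both, and the zero input then keeps $\dot x_1\le0$ after $t_*$.

## 4. MPC: Feasibility and Stability

For $p>0$, consider the stage cost

$$
\ell(x,u):=\ell^\star(x)+|u_1|^p+|u_2|^p,\qquad
\ell^\star(x):=|x_1|^p+|x_2|^{p/2}+|x_3|^p+|x_4|^p. \tag{3}
$$

Rußwurm et al. (2021) use $p=4$ and remark that the exponents may be rescaled, so we allow any $p$. Let $V_T(\hat x)$ be the infimum of $\int_0^T\ell(x(t),u(t))\,\mathrm dt$ over all controls that are admissible on $[0,T]$ from $x(0)=\hat x$. It equals $\infty$ if there is no such control.

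**Algorithm 1 (MPC).** Given a time shift $\delta>0$, a horizon $T>\delta$ and an initial state $x^0$, set $\hat x:=x^0$ and repeat:

1. Choose an admissible control that attains $V_T(\hat x)$.
2. Apply it for time $\delta$, and let $\hat x$ be the state reached.

The closed-loop trajectory is denoted by $x_{\rm cl}$. Like Rußwurm et al. (2021), we assume that $V_T(\hat x)$ is attained whenever it is finite.

**Remark 2.** This assumption always holds for $p\ge1$, in particular for $p=4$. A minimizing sequence of controls has a subsequence that converges weakly in $L^2$ to a $\mathbb U$-valued control. Along it, $x_3,x_4$, and hence $x_1,x_2$, converge uniformly. The limit is therefore admissible, and it is optimal because $\ell$ is convex in $u$.

We measure the size of a state, and fix a neighborhood of the origin, by

$$
r(x):=\max\{|x_1|,|x_2|^{1/2},|x_3|,|x_4|\},\qquad \mathcal N:=\{x: r(x)\le m/2\}.
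$$

Note that $r(x)^p\le\ell^\star(x)$.

**Theorem 1.** *Let $p,\delta>0$ and let $K\subset\mathcal A$ be bounded. If $p<1$, assume that finite optimal values are attained. For every sufficiently large $T$ there are $c>0$ and $\rho\in(0,1)$ with the following property. For every $x^0\in K\cup\mathcal N$ and every choice of minimizers, Algorithm 1 with stage cost (3) is feasible in each iteration, and the closed loop satisfies (2) and*

$$
\min\{\|x_{\rm cl}(t)\|,1\}^{p+1}\le c\,\rho^{\lfloor t/\delta\rfloor}\,\ell^\star(x^0)\qquad\forall\,t\ge0. \tag{4}
$$

*In particular, the origin is asymptotically stable, and its domain of attraction contains $K$.*

The set $K$ need not be convex and may meet the boundary of $\mathcal A$. We first establish cost controllability.

**Proposition 2.** *For every bounded $K\subset\mathcal A$ there is $\gamma\ge1$ such that*

$$
V_t(x^0)\le\gamma\,\ell^\star(x^0)\qquad\forall\,x^0\in K\cup\mathcal N,\ t\ge0. \tag{5}
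$$

*Proof.* For $x^0=0$ use the zero input. Otherwise put $r:=r(x^0)>0$. Constants in $O(\cdot)$ depend only on $K$, $\mathbb U$ and $p$, so $r=O(1)$.

Any input of size $O(r)$, applied from $x^0$ for a time $O(1)$, keeps

$$
x_1,\,x_3,\,x_4=O(r),\qquad x_2=O(r^2). \tag{6}
$$

To see this, integrate $\dot x_3=u_1$ and $\dot x_4=u_2$, and then $|\dot x_1|\le|x_4|$ and $|\dot x_2|\le|x_3x_4|$. Such an input thus costs $O(r^p)$. Since $r^p\le\ell^\star(x^0)$ and resting at the origin is free, it suffices to find an admissible input of this kind that reaches the origin.

*Stopping.* If $r\le m/2$, apply $(0,-x_4^0)\in\mathbb U$ for one time unit. This stops the robot and keeps $x_1\le2r\le1$. If $r>m/2$, then $x^0\in K$ and every input in $\mathbb U$ has size $O(r)$, so we use Proposition 1. In both cases the robot reaches a state $(y_1,y_2,y_3,0)$ that satisfies (6) and $y_1\le1$.

*Parking.* For any $\tau\ge1$, two moves lead from rest to rest:

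- To *turn by* $a$, apply $(a/\tau,0)$ for time $\tau$.
- To *drive by* $a$, apply $(0,a/\tau^2)$ and then $(0,-a/\tau^2)$, each for time $\tau$. The robot traverses a straight segment of signed length $a$.

Let $\theta:=\arctan(y_2/r)$ and $d:=(r^2+y_2^2)^{1/2}$, so that $d(\cos\theta,\sin\theta)=(r,y_2)$. Turn by $\theta-y_3$, drive by $-d$, turn by $-\theta$, and drive by $r-y_1$. The robot ends with zero heading and speed, and its position follows the polygonal path

$$
(y_1,y_2)\ \to\ (y_1-r,\,0)\ \to\ (0,0).
$$

All three vertices satisfy (2), so the whole path does.

Since $|\theta|\le|y_2|/r=O(r)$ and $d\le r+|y_2|=O(r)$, all four amounts $a$ are $O(r)$. Choose $\tau:=1+\max|a|/m$, with the maximum taken over the four moves. Then the inputs lie in $\mathbb U$ and have size $O(r)$, and parking takes time $6\tau=O(1)$. ∎

**Remark 3.** The maneuver of Rußwurm et al. (2021) stops the robot and aims it directly at the origin. This can require a right-angle turn however small $r$ is, so it cannot give (5) near the origin. The waypoint reduces the angle to $O(r)$. It uses the familiar scaling of parallel parking, also behind the stage cost of Worthmann et al. (2016): a detour of length $r$ at an angle of order $r$ produces a sideways shift of order $r^2$.

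*Proof of Theorem 1.* Take $\gamma$ from Proposition 2 and set

$$
\varepsilon:=(m/2)^p,\qquad C:=\gamma\sup_{K\cup\mathcal N}\ell^\star,\qquad \beta:=C/\varepsilon\ge\gamma.
$$

For every state $z$ and every $t\ge0$,

$$
V_t(z)\le C\quad\Longrightarrow\quad V_t(z)\le\beta\,\ell^\star(z). \tag{7}
$$

Indeed, if $\ell^\star(z)\le\varepsilon$, then $z\in\mathcal N$ and (5) applies. Otherwise $C\le\beta\ell^\star(z)$.

Let $T>\delta$ be so large that

$$
\rho:=e^{-\delta/\beta}+\frac{\beta}{T-\delta}<1.
$$

In particular, $T-\delta>\beta\ge1$. Consider one iteration from a state $\hat x$ with $V:=V_T(\hat x)\le C$, and let $(x,u)$ be an optimal pair.

*Decrease of the value function.* The tail cost $W(t):=\int_t^T\ell(x,u)\,\mathrm ds$ is at most $C$, and it equals $V_{T-t}(x(t))$ because tails of optimal controls are optimal. By (7), $W\le\beta\ell^\star(x)\le-\beta\dot W$ almost everywhere. Hence $W(\delta)\le e^{-\delta/\beta}V$.

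By averaging, some $s\in[\delta,T]$ satisfies

$$
\ell^\star(x(s))\le\frac{V}{T-\delta}\le\frac C\beta=\varepsilon,
$$

so $x(s)\in\mathcal N$. Starting from $x(\delta)$, follow the optimal trajectory up to $x(s)$ and use (5) for the remaining time. This gives

$$
V_T(x(\delta))\le W(\delta)+\gamma\,\ell^\star(x(s))\le\rho V. \tag{8}
$$

*Bound on the state.* We argue as in Barbalat's lemma. The function $\eta(t):=\min\{\|x(t)\|,1\}$ is $M$-Lipschitz, because $\|\dot x\|\le M$ whenever $\|x\|\le1$. It also satisfies $\eta^p\le\ell^\star(x)$. For $t\in[0,\delta]$ we have $t+\eta(t)/M\le\delta+1\le T$, and so

$$
V\ge\int_0^{\eta(t)/M}\big(\eta(t)-Mh\big)^p\,\mathrm dh=\frac{\eta(t)^{p+1}}{(p+1)M}. \tag{9}
$$

*Iteration.* For $x^0\in K\cup\mathcal N$, (5) gives $V_T(x^0)\le\gamma\ell^\star(x^0)\le C$. By (8) and induction,

$$
V_T(x_{\rm cl}(k\delta))\le\rho^k\gamma\,\ell^\star(x^0)\le C\qquad\text{for } k=0,1,2,\dots
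$$

Thus every iteration is feasible, and the closed loop satisfies (2). Applying (9) in iteration $k=\lfloor t/\delta\rfloor$ yields (4) with $c=(p+1)M\gamma$.

Finally, (4) gives convergence to the origin, uniformly on $K\cup\mathcal N$. It also gives Lyapunov stability, since $\mathcal N$ is a neighborhood of the origin and $\ell^\star(x^0)\to0$ as $x^0\to0$. ∎

## 5. Conclusion

We proved the stability result of Rußwurm et al. (2021) from a braking comparison, a four-move parking maneuver and a direct estimate of the value function. The proof covers asymmetric input bounds and all bounded subsets of the viability kernel, and it yields exponential convergence. The horizon it provides depends on the chosen subset, and we have not tried to minimize it.
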